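# Sharp GMRES iteration counts for the operator-preconditioned Costabel FEM-BEM coupling on Lipschitz polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block-diagonal preconditioner for the Costabel FEM-BEM coupling of the time-harmonic Maxwell equations is known to give a uniformly bounded spectral condition number. This paper determines how many iterations the standard, Euclidean GMRES method needs for the left-preconditioned system. We assume a Lipschitz polyhedron, Lipschitz coefficients, a fixed non-resonant frequency, and sufficiently fine quasi-uniform meshes with a stable Buffa–Christiansen pairing. The ratio of the extreme singular values is shown to be of exact order $h^{-2}$, and the worst-case iteration count for a fixed tolerance to be of exact order $\log(1/h)$. For a uniformly random initial residual, with probability tending to one, GMRES stagnates for $c\log(1/h)$ steps. With any fixed restart length, it stagnates for $h^{-\gamma}$ cycles, for every $\gamma<1/2$. In contrast, for a fixed smooth incident field and zero initial guess, the iteration count of full GMRES is bounded independently of $h$. An inner product with a sparse Gram matrix gives mesh-independent convergence for all right-hand sides.

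## 1. Introduction

Consider a penetrable scatterer that occupies a bounded Lipschitz polyhedron $\Omega_{\rm s}\subset\mathbb R^3$, with boundary $\Gamma$ and connected exterior $\Omega_0$. The material coefficients $(\mu,\varepsilon)$ are positive functions $(\mu_{\rm s},\varepsilon_{\rm s})$ inside and positive constants $(\mu_0,\varepsilon_0)$ outside. At angular frequency $\omega>0$, an incident field $\mathbf E^{\rm inc}$ produces an interior field and a radiating exterior field, both denoted by $\mathbf E$, with

$$
\operatorname{\mathbf{curl}}\mu^{-1}\operatorname{\mathbf{curl}}\mathbf E-\omega^2\varepsilon\mathbf E=\mathbf 0\ \text{ in }\Omega_{\rm s}\cup\Omega_0,\qquad
\gamma^{\rm s}_\bullet\mathbf E-\gamma^0_\bullet\mathbf E=\gamma^0_\bullet\mathbf E^{\rm inc}\ \text{ on }\Gamma,\quad\bullet\in\{D,N\}.
\tag{1.1}
$$

Here $\gamma_D\mathbf E=\mathbf E\times\mathbf n$ and $\gamma_N\mathbf E=\gamma_D(\mu^{-1}\operatorname{\mathbf{curl}}\mathbf E)$, where $\mathbf n$ is the outward normal.

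The Costabel coupling for (1.1) was analyzed by Hiptmair [2]. Nguyen, Le and Cools [1] recently eliminated its interior unknowns and applied operator preconditioning [3] to the remaining matrix $\mathbb B_{\rm R}$. For their preconditioner $\mathbb P$, the ratio of the extreme eigenvalue moduli of $\mathbb{PB}_{\rm R}$ is bounded independently of the mesh size $h$. They point out that no theory connects this bound with GMRES, and eigenvalues alone cannot provide one [4]. In their plane-wave experiments the iteration counts rise slowly under refinement, from 83 to 97 on a cuboid and from 236 to 293 on a pyramid with sharp edges. This raises a question: does this preconditioner bound the iteration count, and does the answer depend on the right-hand side being an incident wave?

Existing results for related Maxwell problems mostly concern the energy norm. Christiansen and Nédélec [5] proved convergence of each fixed Krylov iterate under mesh refinement for the preconditioned electric field integral equation (EFIE). Escapil-Inchauspé and Jerez-Hanckes [6] obtained mesh-independent bounds for weighted GMRES under a field-of-values hypothesis. The closest work is that of Nguyen, Cools and Le [7], which builds on Blechta [8]. It proves such bounds for a class of weakly $T$-coercive problems, with applications to the Maxwell source problem and the EFIE. In [6, 7], as in the earlier work of Sarkis and Szyld [9], the passage to the Euclidean norm costs a negative power of $h$, and hence $O(\log(1/h))$ additional iterations. Euclidean field-of-values estimates can fail for Schwarz preconditioners [10], and weighted and unweighted GMRES can behave very differently on specially constructed matrices [11]. We are not aware of a result that either removes the logarithm or proves it necessary for a Calderón-type preconditioner for Maxwell's equations on a polyhedron.

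In this work we do both for $\mathbb{PB}_{\rm R}$. Our hypotheses are collected in Assumption 1. They are those used in [1], except that the coefficients are Lipschitz rather than piecewise Lipschitz. For small $h$, the results are as follows.

- For a fixed smooth incident field and zero initial guess, Euclidean GMRES converges at a mesh-independent rate. For arbitrary data it needs $O(\log(1/h))$ steps (Corollary 4.6).
- The logarithm is necessary on every such polyhedron, even for a typical initial residual. For restarted GMRES the loss is algebraic (Theorems 5.5 and 5.6).
- The singular value condition number is of exact order $h^{-2}$ (Theorem 5.4).

The main step is to reduce the preconditioned operator, up to smoothing terms, to a $2\times2$ matrix polynomial in the Neumann–Poincaré operator. For the upper bounds, we combine this reduction with Elschner's spectral radius theorem [12], the sign-flip technique of [2, 14, 7], and a classical polynomial approximation argument [15]. For the lower bounds, we use truncated oscillating singular functions at an edge. Such functions are familiar from sign-changing and plasmonic problems [16, 17, 18].

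Section 2 fixes the setting, and Section 3 derives the reduction. Sections 4 and 5 prove the upper and lower bounds, respectively. Section 6 concludes.

## 2. Preliminaries

The constants $c,C>0$ are independent of $h$, and $\simeq$ denotes a two-sided bound with such constants. Discrete statements are made for sufficiently small $h$. Traces without a superscript are taken from $\Omega_{\rm s}$. We set

$$\alpha:=\omega^2\varepsilon_0,\qquad \kappa:=\sqrt{\alpha\mu_0},\qquad \varepsilon_r:=\varepsilon_{\rm s}/\varepsilon_0,\qquad \mu_r:=\mu_{\rm s}/\mu_0 .$$

### 2.1. Trace spaces and layer potentials

Let $\|\cdot\|_s$ be the norm of $H^s(\Gamma)$, $|s|\le1$, applied to vector fields through their Cartesian components. Let $\Psi_\kappa$ be the single layer potential with kernel $e^{i\kappa|x-y|}/(4\pi|x-y|)$, and put $\Psi:=\Psi_0$. Denote by $Tf$ the interior normal derivative of $\Psi f$, so that $T-\frac12$ is the Neumann–Poincaré operator. We use four known facts; see [19, 20, 21] for the first three.

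**(P1)** The potential $\Psi_\kappa$ is bounded from $H^{-1/2}(\Gamma)$ to $H^1(\Omega_{\rm s})$ and from $L^2(\Gamma)$ to $H^{3/2}(\Omega_{\rm s})$. Its trace is bounded from $H^{s-1}(\Gamma)$ to $H^s(\Gamma)$ for $0\le s\le1$. The difference $\Psi_\kappa-\Psi$ maps $H^{-1/2}(\Gamma)$ continuously to $H^3_{\rm loc}(\mathbb R^3)$. The operator $T$ is bounded on $H^s(\Gamma)$ for $-1\le s\le0$, and $1-T$ is invertible on $H^{-1/2}(\Gamma)$ and on $L^2(\Gamma)$.

**(P2)** The form $(f,f')_*:=\int_\Gamma f\,\overline{\Psi f'}=\int_{\mathbb R^3}\nabla\Psi f\cdot\nabla\overline{\Psi f'}$ is an equivalent inner product on $H^{-1/2}(\Gamma)$. Moreover, $(Tf,f')_*=\int_{\Omega_{\rm s}}\nabla\Psi f\cdot\nabla\overline{\Psi f'}$, so $T$ is self-adjoint for it.

**(P3)** A harmonic $p\in H^1(\Omega_{\rm s})$ with $\partial_np\in L^2(\Gamma)$ satisfies $\|p\|_1\le C(\|\partial_np\|_0+\|p\|_{H^1(\Omega_{\rm s})})$.

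**(P4)** On a Lipschitz polyhedron, the essential spectral radius of $T-\frac12$ in $L^2(\Gamma)$ is smaller than $\frac12$ ([12]; see also [13, Cor. 5.7]).

Write $d:=\operatorname{div}_\Gamma$. We work with the energy space and a more regular space:

$$
\begin{aligned}
\mathbf H&:=\mathbf H^{-1/2}_\times(\operatorname{div}_\Gamma,\Gamma),&\|\zeta\|^2&:=\|\zeta\|_*^2+\|d\zeta\|_*^2,\\
\mathbf H_+&:=\{\zeta\in\mathbf L^2_{\bf t}(\Gamma):d\zeta\in L^2(\Gamma)\},&\|\zeta\|_+^2&:=\|\zeta\|_0^2+\|d\zeta\|_0^2 .
\end{aligned}
$$

The embedding $\mathbf H_+\subset\mathbf H$ is dense and compact. The space $\mathbf H$ is self-dual under the antisymmetric bilinear pairing $\langle\zeta,\eta\rangle=\int_\Gamma(\zeta\times\mathbf n)\cdot\eta$. The operator $d:\mathbf H\to H^{-1/2}(\Gamma)$ has closed range, and the pairing has finite rank on $\ker d\times\ker d$ [14, 23]. Norms, pairings and operators are extended componentwise to pairs.

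Every $\mathbf U\in\mathbf H(\operatorname{\mathbf{curl}},\Omega_{\rm s})$ has a regular decomposition $\mathbf U=\mathbf z+\nabla p$, where $\mathbf z\in\mathbf H^1(\Omega_{\rm s})$ and $p\in H^1(\Omega_{\rm s})$ depend linearly and continuously on $\mathbf U$ [22]. Taking traces gives a corresponding decomposition

$$
\zeta=\gamma_D\mathbf z+\operatorname{\mathbf{curl}}_\Gamma p,\qquad\zeta\in\mathbf H,
\tag{2.1}
$$

in which $p$ may be taken harmonic.

As in [1], the Maxwell boundary integral operators $V$ and $K$, with $K_\pm:=K\pm\frac12$, are defined by

$$V\zeta=\gamma_D(\Psi_\kappa\zeta+\kappa^{-2}\nabla\Psi_\kappa d\zeta),\qquad K_+\zeta=\gamma_D\operatorname{\mathbf{curl}}\Psi_\kappa\zeta .$$

Both are bounded on $\mathbf H$, and $K$ is bounded on $\mathbf L^2_{\bf t}(\Gamma)$. They satisfy [14, 24]

$$
\kappa^2V^2=-K_+K_-,\qquad VK_\pm=-K_\mp V,\qquad\langle K_+\zeta,\eta\rangle=\langle K_-\eta,\zeta\rangle,
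\tag{2.2}
$$

$$
\langle V\zeta,\bar\eta\rangle=\kappa^{-2}(d\zeta,d\eta)_*-(\zeta,\eta)_*+\text{a compact form on }\mathbf H .
\tag{2.3}
$$

### 2.2. The preconditioned system

Let $\mathbf X_h$ be the lowest-order Nédélec space on a tetrahedral mesh of $\Omega_{\rm s}$, and let $\mathbf X_{h,0}$ be its subspace with zero trace. Let $\mathbf Y_h=\gamma_D\mathbf X_h$ be the Raviart–Thomas space and $\mathbf Z_h$ the Buffa–Christiansen space [25].

**Assumption 1.** The following conditions hold throughout the paper.

1. The coefficients $\mu_{\rm s}$ and $\varepsilon_{\rm s}$ are positive and Lipschitz on $\overline{\Omega_{\rm s}}$.
2. The frequency $\omega$ is not an eigenfrequency of the Maxwell problem in $\Omega_{\rm s}$ with $\gamma_D\mathbf E=\mathbf 0$, either for $(\mu_0,\varepsilon_0)$ or for $(\mu_{\rm s},\varepsilon_{\rm s})$.
3. The meshes are shape-regular and quasi-uniform, and $\langle\cdot,\cdot\rangle$ is uniformly inf-sup stable on $\mathbf Y_h\times\mathbf Z_h$ in the norm of $\mathbf H$.

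The last stability property is the conclusion of [25, Prop. 3.14], under the mesh conditions stated there. It also underlies [1, Thm. 4.1].

Let $a(\mathbf U,\mathbf W)=\int_{\Omega_{\rm s}}\mu_{\rm s}^{-1}\operatorname{\mathbf{curl}}\mathbf U\cdot\operatorname{\mathbf{curl}}\overline{\mathbf W}-\omega^2\varepsilon_{\rm s}\mathbf U\cdot\overline{\mathbf W}$. Let $\mathcal E\tau$ be the interior Maxwell solution with trace $\tau$, let $\mathcal E_h:\mathbf Y_h\to\mathbf X_h$ be its Galerkin counterpart, and put $\mathcal S:=\gamma_N\mathcal E$. The reduced coupling operator and its preconditioned version are

$$
B:=\begin{pmatrix}\mathcal S+\alpha V&K_-\\K_+&\mu_0V\end{pmatrix},\qquad L:=VB .
$$

The discrete form $\mathcal B_{\rm R}(u_h,y_h)$ on $\mathbf Y_h^2$ is $\langle Bu_h,\bar y_h\rangle$, with the term $\langle\mathcal S\tau_h,\bar\xi_h\rangle$ replaced by $a(\mathcal E_h\tau_h,\mathcal E_h\xi_h)$.

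We take the following results from [1, Sect. 3] and [14]. The operators $B$ and $V$ are isomorphisms. The form $a$ is uniformly inf-sup stable on $\mathbf X_{h,0}$, and $\mathcal E_h$ is uniformly bounded. The form $\mathcal B_{\rm R}$ is uniformly bounded and uniformly inf-sup stable.

Define $\Pi_h:\mathbf H\to\mathbf Y_h$, $Q_h:\mathbf H\to\mathbf Z_h$ and $B_h:\mathbf Y_h^2\to\mathbf Z_h^2$ by

$$
\langle\zeta-\Pi_h\zeta,\mathbf Z_h\rangle=0,\qquad\langle\zeta-Q_h\zeta,\mathbf Y_h\rangle=0,\qquad\langle B_hu_h,\bar y_h\rangle=\mathcal B_{\rm R}(u_h,y_h)\quad\forall y_h\in\mathbf Y_h^2 .
$$

The two projections are uniformly bounded on $\mathbf H$, and $\|B_hu_h\|\simeq\|u_h\|$.

The preconditioner of [1] is $\mathbb P=\mathbb D^{-1}\mathbb V\mathbb D^{-\top}$. Here $\mathbb V$ is the Galerkin matrix of $V$ on $\mathbf Z_h^2$, and $\mathbb D$ is that of the pairing. By antisymmetry of the pairing,

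$$
\mathbb L:=-\mathbb{PB}_{\rm R}\in\mathbb C^{N\times N}\quad\text{is the matrix of}\quad L_h:=\Pi_hVB_h,\qquad N\simeq h^{-2}.
$$

We use the edge basis with unit fluxes. The Euclidean norm $|\cdot|$ of a coefficient vector is then equivalent to the $L^2(\Gamma)$ norm of the function. Scaling the basis by edge lengths would not affect the results. The GMRES residuals for $\mathbb{PB}_{\rm R}$ satisfy

$$
|\mathbf r_k|=\min\{|p(\mathbb L)\mathbf r_0|:\ \deg p\le k,\ p(0)=1\}.
$$

## 3. Reduction to scalar operators

We describe a surface field by the two scalar quantities $d\zeta$ and

$$
\tilde d\zeta:=dV\zeta=\mathbf n\cdot\operatorname{\mathbf{curl}}\Psi_\kappa\zeta .
$$

Both operators map $\mathbf H$ to $H^{-1/2}(\Gamma)$. However, $d$ is unbounded in $L^2$, whereas (P1) gives

$$
\|\tilde d\zeta\|_0\le C\|\zeta\|_0 .
\tag{3.1}
$$

The lower bounds in Section 5 arise because $L$ couples these two quantities.

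For operators on $\mathbf H$ with values in $H^{-1/2}(\Gamma)$, we write $F\equiv F'$ if $F-F'$ is bounded from $\mathbf H$ to $L^2(\Gamma)$. The same notation is used on product spaces.

**Lemma 3.1.**

(i) Let $\mathbf U\in\mathbf H(\operatorname{\mathbf{curl}},\Omega_{\rm s})\cap\mathbf H(\operatorname{div},\Omega_{\rm s})$ have graph norm at most one. Then

$$
\|\tilde d\gamma_D\mathbf U-(1-T)(\mathbf U\cdot\mathbf n)\|_0\le C,\qquad
\|\mathbf U\|_{\mathbf H^{1/2}(\Omega_{\rm s})}\le C(1+\|\gamma_D\mathbf U\|_0+\|\mathbf U\cdot\mathbf n\|_0).
$$

(ii) For a Lipschitz function $\chi$, the commutator $\chi T-T\chi$ is bounded from $H^{-1/2}(\Gamma)$ to $L^2(\Gamma)$.

(iii) If $\zeta\in\mathbf H$ and $d\zeta,\tilde d\zeta\in L^2(\Gamma)$, then $\zeta\in\mathbf H_+$ and $\|\zeta\|_+\le C(\|d\zeta\|_0+\|\tilde d\zeta\|_0+\|\zeta\|)$.

*Proof.* Let $G$ be the Newton kernel. A compactly supported field satisfies $\mathbf U=\operatorname{\mathbf{curl}}G*\operatorname{\mathbf{curl}}\mathbf U-\nabla G*\operatorname{div}\mathbf U$. Applied to the extension of $\mathbf U$ by zero, this gives

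$$
\mathbf U=\operatorname{\mathbf{curl}}\Psi\gamma_D\mathbf U+\nabla\Psi(\mathbf U\cdot\mathbf n)+\mathbf U_1,\qquad\|\mathbf U_1\|_{\mathbf H^1(\Omega_{\rm s})}\le C .
$$

Part (i) follows from this identity, its normal trace, and (P1). The second estimate is a version of Costabel's regularity theorem [26].

For (ii), extend $\chi$ with compact support and put $\mathbf U=\chi\nabla\Psi f$ in $\mathbb R^3$. Its curl is in $\mathbf L^2$, and its divergence is $-\chi f\delta_\Gamma$ plus an $L^2$ function. The same formula gives $\|\mathbf U-\nabla\Psi(\chi f)\|_{\mathbf H^1(\Omega_{\rm s})}\le C\|f\|_*$. Now take normal traces.

For (iii), use (2.1) with harmonic $p$, and apply (i) to $\mathbf z+\nabla p$. Invertibility of $1-T$ yields $\|\partial_np\|_0\le C(\|\tilde d\zeta\|_0+\|\zeta\|)$. The claim follows from (P3). ∎

**Lemma 3.2.** The operators $V$, $K$ and $\mathcal S$ are bounded on $\mathbf H_+$. For $\tau\in\mathbf H_+$, the fields $\mathcal E\tau$ and $\operatorname{\mathbf{curl}}\mathcal E\tau$ have $\mathbf H^{1/2}(\Omega_{\rm s})$ norms at most $C\|\tau\|_+$. Moreover,

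$$
\begin{gathered}
dK_+\equiv Td,\qquad dK_-\equiv-(1-T)d,\qquad\tilde dK_+\equiv(1-T)\tilde d,\qquad\tilde dK_-\equiv-T\tilde d,\\
\tilde dV\equiv\kappa^{-2}T(1-T)d,\qquad\tilde d\mathcal S\equiv(1-T)\mu_{\rm s}^{-1}d,\qquad(1-T)d\mathcal S\equiv\omega^2\varepsilon_{\rm s}\tilde d .
\end{gathered}
\tag{3.2}
$$

*Proof.* We have the classical identity $dK_+\zeta=\partial_n\Psi_\kappa d\zeta+\kappa^2\mathbf n\cdot\Psi_\kappa\zeta$. With (P1), it gives the first two relations and the boundedness of $K$ on $\mathbf H_+$. The next three relations follow from (2.2). Boundedness of $V$ follows from (P1) and (3.1).

Put $\mathbf E=\mathcal E\tau$ and $\mathbf F=\mu_{\rm s}^{-1}\operatorname{\mathbf{curl}}\mathbf E$. The fields $\varepsilon_{\rm s}\mathbf E$ and $\mu_{\rm s}\mathbf F$ are divergence-free. Since the coefficients are Lipschitz, $\mathbf E$ and $\mathbf F$ have curl and divergence graph norms at most $C\|\tau\|$. Their traces satisfy

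$$
\gamma_D\mathbf F=\mathcal S\tau,\qquad\mathbf F\cdot\mathbf n=\mu_{\rm s}^{-1}d\tau,\qquad d\mathcal S\tau=\omega^2\varepsilon_{\rm s}\,\mathbf E\cdot\mathbf n .
$$

Lemma 3.1(i) and (ii) give the last two relations in (3.2). If $\tau\in\mathbf H_+$, these relations bound $d\mathcal S\tau$ and $\tilde d\mathcal S\tau$ in $L^2$. Hence $\mathcal S$ is bounded on $\mathbf H_+$ by Lemma 3.1(iii). All traces of $\mathbf E$ and $\mathbf F$ are then in $L^2$, and Lemma 3.1(i) gives the volume regularity. ∎

Introduce $J_e(\tau,\lambda):=(\tilde d\tau,d\lambda)^\top$, $J_m(\tau,\lambda):=(d\tau,-\tilde d\lambda)^\top$, and

$$
M(t,\nu):=\begin{pmatrix}\mu_0^{-1}t(\nu+1-t)&-\kappa^{-2}t(1-t)^2\\1-t&\alpha^{-1}t(1-t)\end{pmatrix}.
$$

Insert (3.2) and $dV=\tilde d$ into

$$L(\tau,\lambda)=(V\mathcal S\tau+\alpha V^2\tau+VK_-\lambda,\ VK_+\tau+\mu_0V^2\lambda).$$

This gives the reduction

$$
J_eL\equiv M(T,\varepsilon_r)J_e,\qquad J_mL\equiv M(1-T,\mu_r^{-1})^\top J_m .
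\tag{3.3}
$$

By Lemma 3.1(ii), the order of the factors in the entries does not matter.

**Theorem 3.3.** For every $s\ge0$, the operator $L+s$ is Fredholm of index zero on $\mathbf H_+^2$.

*Proof.* We first show that $M(t,\nu)+s$ is invertible if $\nu>0$ and $|t-\frac12|<\frac12$. Put $t'=1-t$. Then $\operatorname{Re}(1/t)>1$, $\operatorname{Re}(1/t')>1$ and $\operatorname{Re}(tt')>0$. A direct calculation gives

$$
\frac{\kappa^2\det(M(t,\nu)+s)}{t(\alpha s+tt')}=\nu+\frac{\mu_0s}{t}+\Big(\frac1{t'}-\frac{t'}{\alpha s+t'}\Big)^{-1}.
$$

Since $|t'|\le|\alpha s+t'|$, the bracket has positive real part. So does the whole right-hand side.

By Lemma 3.1(ii), the classes of $T$, $\varepsilon_r$ and $\mu_r^{-1}$ generate a commutative closed unital subalgebra of the Calkin algebra of $L^2(\Gamma)$. By (P4), every character maps $T$ into the disc $|t-\frac12|<\frac12$. Its value at $\varepsilon_r$ belongs to every closed disc that contains the range of $\varepsilon_r$, and is therefore a positive number. The same holds for $\mu_r^{-1}$. By Gelfand's criterion and Cramer's rule, both matrices in (3.3), shifted by $s$, are invertible modulo compact operators on $L^2(\Gamma)^2$.

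Lemma 3.1(iii) and (3.3) now give

$$
\|u\|_+\le C\big(\|(L+s)u\|_++\|u\|+\|\mathcal Ku\|_0\big),\qquad u\in\mathbf H_+^2,
$$

with a compact operator $\mathcal K$. Thus $L+s$ has closed range and finite-dimensional kernel. Its index is constant for $s\ge0$ and vanishes for large $s$. ∎

## 4. Convergence of GMRES

### 4.1. Properties of the discrete spaces

Let $\mathbf W_h$ denote either $\mathbf Y_h$ or $\mathbf Z_h$. The standard inverse inequalities and $\|d\zeta\|_{-1}\le\|\zeta\|_0$ give

$$
\|\zeta_h\|_0\le\|\zeta_h\|_+\le Ch^{-1/2}\|\zeta_h\|\le Ch^{-1}\|\zeta_h\|_0,\qquad\zeta_h\in\mathbf W_h .
\tag{4.1}
$$

Limits below are taken along a sequence $h\to0$. Suppose that $\zeta_h\in\mathbf W_h$ tends weakly to zero in $\mathbf H$. A *splitting* is a decomposition $\zeta_h=\zeta_h'+\zeta_h^\circ$ in $\mathbf W_h$ with $\|\zeta_h'\|_0\to0$ and $d\zeta_h^\circ=0$. Both parts then tend weakly to zero in $\mathbf H$. We write $\zeta_h^\sharp:=\zeta_h'-\zeta_h^\circ$.

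**Lemma 4.1.**

(i) For $\zeta\in\mathbf H_+$ there is $\zeta_h\in\mathbf W_h$ with $\|\zeta_h\|_++h^{-1/2}\|\zeta-\zeta_h\|\le C\|\zeta\|_+$.

(ii) Every weakly null sequence in $\mathbf W_h$ has a splitting.

(iii) Let $\mathbf E_h\in\mathbf X_h$ be weakly null in $\mathbf H(\operatorname{\mathbf{curl}},\Omega_{\rm s})$. Then $\mathbf E_h=\mathbf E_h'+\mathbf E_h^\circ$ in $\mathbf X_h$, with $\operatorname{\mathbf{curl}}\mathbf E_h^\circ=\mathbf 0$ and $\|\mathbf E_h'\|_{\mathbf L^2(\Omega_{\rm s})}+\|\gamma_D\mathbf E_h'\|_0\to0$.

*Proof.* First consider a Raviart–Thomas space, on the surface mesh or on its barycentric refinement. In (2.1), the field $v=\gamma_D\mathbf z$ is in $H^{1/2}$ on each face, and $dv=d\zeta$. If $d\zeta\in L^2$, its flux interpolant $v_h$ is well defined, $dv_h$ is the elementwise mean of $d\zeta$, and the usual scaling argument [14] gives

$$
\|v-v_h\|_0\le C\big(h^{1/2}\|\mathbf z\|_{\mathbf H^1(\Omega_{\rm s})}+h\|d\zeta\|_0\big).
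$$

In (i), we have $\|p\|_1\le C\|\zeta\|_+$. Take $\zeta_h=v_h+\operatorname{\mathbf{curl}}_\Gamma p_h$, where $p_h$ is the Clément interpolant of $p|_\Gamma$. It satisfies $\|p_h\|_1+h^{-1/2}\|p-p_h\|_{1/2}\le C\|p\|_1$, which proves the claim. In (ii), apply the construction to $\zeta=\zeta_h$ and take $\zeta_h'=v_h$. By (4.1), $\|v-v_h\|_0=O(h^{1/2})$, and $\|v\|_0\to0$ by compactness of the trace.

We next transfer both statements to $\mathbf Z_h$. Its basis function for a dual edge has unit flux through that edge and zero flux through the other dual edges. It is supported in the two adjacent dual cells and has uniformly bounded fluxes. On each of these cells its divergence is, up to sign, a function that depends only on the cell [25]. For a Raviart–Thomas field $v$ on the refinement, let $I_hv\in\mathbf Z_h$ have the same fluxes through the dual edges. Then

$$\|I_hv\|_0\le C\|v\|_0,\qquad\|dI_hv\|_0\le C\|dv\|_0 .$$

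Applying $I_h$ to a splitting on the refinement proves (ii).

For (i), it remains to show that $\eta=v-I_hv$ satisfies $\|\eta\|\le Ch^{1/2}\|\eta\|_+$. Since $d\eta$ has mean zero on every dual cell, $\|d\eta\|_*\le Ch^{1/2}\|d\eta\|_0$. Define a continuous piecewise linear function $\psi$ on the refinement as follows.

- It vanishes at the barycenters.
- Its values at the edge midpoints make the flux of $\eta_1:=\eta-\operatorname{\mathbf{curl}}_\Gamma\psi$ vanish through both halves of each dual edge.
- Its value at each original vertex makes that flux vanish through one edge meeting there.

The nodal values of $\psi$ are sums of at most two nearby fluxes of $\eta$. Hence $\|\psi\|_0\le Ch\|\eta\|_0$ and $\|\psi\|_{1/2}\le Ch^{1/2}\|\eta\|_0$. Going around a vertex expresses each flux of $\eta_1$ as a sum of integrals of $d\eta$ over triangles of that cell. Hence $\|\eta_1\|_0\le Ch\|d\eta\|_0$, and (i) follows.

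For (iii), write $\mathbf E_h=\mathbf z+\nabla p$, and let $\mathbf E_h'$ be the edge interpolant of $\mathbf z$. Since $\operatorname{\mathbf{curl}}\mathbf z$ is piecewise constant, this interpolant exists, has the same curl, and has $\mathbf L^2$ error $O(h)$ [22, Lem. 4.6]. Its elementwise gradient is bounded by its curl. The scaled trace inequality therefore gives an error $O(h^{1/2})$ in $\mathbf L^2(\Gamma)$. Finally, $\mathbf z\to\mathbf 0$ in $\mathbf L^2(\Omega_{\rm s})$ and in $\mathbf L^2(\Gamma)$ by compactness. ∎

Part (i) and (4.1) imply

$$
\|\zeta_h\|_+\le C\big(\|\zeta\|_++h^{-1/2}\|\zeta-\zeta_h\|\big),\qquad\zeta\in\mathbf H_+,\ \zeta_h\in\mathbf W_h .
\tag{4.2}
$$

Part (i) also gives $\|\zeta-\Pi_h\zeta\|+\|\zeta-Q_h\zeta\|\le Ch^{1/2}\|\zeta\|_+$. Both projections are thus uniformly bounded on $\mathbf H_+$.

**Lemma 4.2.** For $u=(\tau,\lambda)\in\mathbf H_+^2$ and $u_h=(\tau_h,\lambda_h)\in\mathbf Y_h^2$,

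$$
\|\mathcal E\tau-\mathcal E_h\tau_h\|_{\mathbf H(\operatorname{\mathbf{curl}})}+\|Lu-L_hu_h\|\le C\big(\|u-u_h\|+h^{1/2}\|u\|_+\big).
\tag{4.3}
$$

The operators $L_h$ are uniformly bounded in the norm $\|\cdot\|_+$. If $u_h\rightharpoonup u$ in $\mathbf H^2$, for any $u\in\mathbf H^2$, then $\mathcal E_h\tau_h\rightharpoonup\mathcal E\tau$ and $L_hu_h\rightharpoonup Lu$.

*Proof.* By Lemma 3.2 and the low-regularity approximation estimate for edge elements [27], some $\mathbf U_h\in\mathbf X_h$ approximates $\mathcal E\tau$ in $\mathbf H(\operatorname{\mathbf{curl}})$ with error $Ch^{1/2}\|\tau\|_+$. The field $\mathcal E_h\gamma_D\mathbf U_h-\mathbf U_h\in\mathbf X_{h,0}$ solves the discrete problem with right-hand side $a(\mathcal E\tau-\mathbf U_h,\cdot)$. Stability of that problem and of $\mathcal E_h$ bounds the first term in (4.3).

Since $\langle\mathcal S\tau,\bar\xi_h\rangle=a(\mathcal E\tau,\mathcal E_h\xi_h)$, the same bound holds for $\|Q_hBu-B_hu_h\|$. The projection estimates, applied to $Bu,Lu\in\mathbf H_+^2$, complete (4.3). Taking $u=u_h$ and using (4.2) proves the uniform boundedness.

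Suppose that $u_h\rightharpoonup u$. Every weak limit of $\mathcal E_h\tau_h$ solves the interior problem with trace $\tau$, so it equals $\mathcal E\tau$. If $y_h\in\mathbf Y_h^2$ converges to $y\in\mathbf H_+^2$, then (4.3) gives $\langle B_hu_h,\bar y_h\rangle\to\langle Bu,\bar y\rangle$. Hence $B_hu_h\rightharpoonup Bu$. Testing $L_hu_h$ with convergent sequences from $\mathbf Z_h^2$ gives the last assertion. ∎

### 4.2. Resolvent estimates and iteration counts

Both $V$ and $B$ are indefinite. The next lemma shows that their signs are compatible.

**Lemma 4.3.** There is $c_0>0$ such that $\liminf\|(L_h+s)u_h\|\ge c_0$ for every $s\ge0$ and every weakly null sequence $u_h\in\mathbf Y_h^2$ with $\|u_h\|\to1$.

*Proof.* We omit the index $h$ on functions. Let $u=(\tau,\lambda)$, $\mathbf E=\mathcal E_h\tau$ and $w=B_hu$. All are weakly null. Split $\lambda$, $w$ and $\mathbf E$ by Lemma 4.1, and split $\tau$ by taking traces. For each surface splitting, (2.3) gives

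$$
\langle V\zeta,\overline{\zeta^\sharp}\rangle=\kappa^{-2}\|d\zeta\|_*^2+\|\zeta\|_*^2+o(1),\qquad\|\zeta^\sharp\|=\|\zeta\|+o(1).
\tag{4.4}
$$

The volume term of $\mathcal B_{\rm R}(u,u^\sharp)$ is

$$
a(\mathbf E,\mathbf E'-\mathbf E^\circ)=\int_{\Omega_{\rm s}}\big(\mu_{\rm s}^{-1}|\operatorname{\mathbf{curl}}\mathbf E|^2+\omega^2\varepsilon_{\rm s}|\mathbf E|^2\big)+o(1).
$$

Put $\mathsf k(\lambda,\tau):=\langle K_-\lambda,\tau\rangle$. Both $\mathsf k$ and $\langle\cdot,\cdot\rangle$ tend to zero on two primed parts, by $L^2$ boundedness. They also tend to zero on two divergence-free parts. For the pairing, this follows from its finite rank on $\ker d$. For $\mathsf k$, note in addition that $\|dK_-\lambda^\circ\|_*\to0$ by (3.2) and compactness, so the distance of $K_-\lambda^\circ$ from $\ker d$ tends to zero.

By (2.2), the two off-diagonal terms of $\mathcal B_{\rm R}(u,u^\sharp)$ therefore sum to

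$$
\big[\mathsf k(\lambda^\circ,\overline{\tau'})-\mathsf k(\lambda',\overline{\tau^\circ})\big]-\big[\mathsf k(\overline{\lambda^\circ},\tau')-\mathsf k(\overline{\lambda'},\tau^\circ)\big]+o(1).
$$

The imaginary part of the Helmholtz kernel is smooth, so the two brackets are complex conjugates up to $o(1)$. Altogether, $\operatorname{Re}\mathcal B_{\rm R}(u,u^\sharp)\ge-o(1)$.

Expanding the antisymmetric pairing in the same way gives

$$\operatorname{Re}\langle u,\overline{w^\sharp}\rangle=\operatorname{Re}\langle w,\overline{u^\sharp}\rangle+o(1)=\operatorname{Re}\mathcal B_{\rm R}(u,u^\sharp)+o(1).$$

Since $w^\sharp\in\mathbf Z_h^2$, it follows from (4.4) that

$$
\operatorname{Re}\langle(L_h+s)u,\overline{w^\sharp}\rangle=\operatorname{Re}\langle Vw,\overline{w^\sharp}\rangle+s\operatorname{Re}\langle u,\overline{w^\sharp}\rangle\ge c\|w\|^2-o(1).
$$

As $\|w\|\simeq\|u\|$, this proves the lemma. ∎

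**Proposition 4.4.** Fix $R\ge1+\sup_h\|L_h\|_+$. There is a segment $\Sigma$ from $0$ to the circle $|z|=R$ such that, for all $z\in\Sigma$ and $r_h\in\mathbf Y_h^2$,

$$
\|(L_h-z)^{-1}r_h\|_++h^{-1/2}\|(L-z)^{-1}r_h-(L_h-z)^{-1}r_h\|\le C\|r_h\|_+ .
$$

*Proof.* Let $\mathcal U$ be the open $\epsilon$-neighborhood of $[-R,0]$. Choose $\epsilon\le c_0/2$ so small that, by Theorem 3.3, $L-z$ is Fredholm of index zero on $\mathbf H_+^2$ for $z\in\mathcal U$.

By density and (4.3), any weakly null sequence of unit vectors in $\mathbf H^2$ can be approximated by discrete vectors whose images under $L_h$ approximate its images under $L$. Lemma 4.3 shows that $L-z$ cannot send such a sequence to zero in norm when $z\in\mathcal U$. Hence $L-z$ is semi-Fredholm on $\mathbf H^2$. It is invertible at $z=0$. By the analytic Fredholm theorem, it is invertible outside a discrete subset of $\mathcal U$.

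Choose $\Sigma=[0,-Re^{i\phi}]\subset\mathcal U$ avoiding that subset. For $z\in\Sigma$, the operator $L-z$ is injective, and therefore invertible, on $\mathbf H_+^2$ as well. Its inverse is uniformly bounded there, because $\Sigma$ is compact.

The operators $(L_h-z)^{-1}$ are uniformly bounded in the energy norm. Otherwise, there would be $z_h\to z\in\Sigma$ and unit vectors $u_h\rightharpoonup u$ with $(L_h-z_h)u_h\to0$. Lemma 4.2 would give $(L-z)u=0$, so $u=0$. This contradicts Lemma 4.3.

Now let $u=(L-z)^{-1}r_h$ and $u_h=(L_h-z)^{-1}r_h$. Let $\tilde u_h$ approximate $u$ as in Lemma 4.1(i). By (4.3),

$$
\|u_h-\tilde u_h\|\le C\|(L-z)u-(L_h-z)\tilde u_h\|\le Ch^{1/2}\|u\|_+\le Ch^{1/2}\|r_h\|_+ .
$$

Together with (4.2), this proves both bounds. ∎

**Theorem 4.5.** Under Assumption 1, there are polynomials $p_k$, independent of $h$, with $\deg p_k\le k$ and $p_k(0)=1$, such that for all sufficiently small $h$,

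$$
\|p_k(L_h)\|_+\le Ce^{-ck},\qquad k\ge0 .
$$

*Proof.* A Neumann series extends the resolvent bound to a fixed closed tubular neighborhood of $\Sigma$. Let $D$ be the disc $|z|<R$ with this neighborhood removed. Then $D$ contains the spectrum of $L_h$, and the resolvent is uniformly bounded on $\partial D$. The set $\overline D$ omits $0$ and has connected complement.

Runge's theorem, applied to $1/z$, gives a polynomial $p$ with $p(0)=1$ and $|p|\le\frac12$ on $\overline D$. Cauchy's formula yields $\|p(L_h)^j\|_+\le C2^{-j}$. Take $p_k=p^{\lfloor k/\deg p\rfloor}$. ∎

**Corollary 4.6.** Under Assumption 1 and for sufficiently small $h$, the following hold.

(i) For every initial residual, Euclidean GMRES satisfies $|\mathbf r_k|\le Ch^{-1}e^{-ck}|\mathbf r_0|$.

(ii) Let $\mathbf E^{\rm inc}$ be fixed and smooth in a neighborhood of $\Gamma$, and let the initial guess be zero. Then Euclidean GMRES satisfies

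$$|\mathbf r_k|\le Ce^{-ck}|\mathbf r_0| .$$

Here $C$ and the threshold for $h$ may depend on $\mathbf E^{\rm inc}$, but $c$ does not.

(iii) GMRES in the inner product of $\mathbf H_+^2$ reduces every initial residual by the factor $Ce^{-ck}$ in that norm. It also converges at a mesh-independent rate for every sufficiently large fixed restart length.

*Proof.* If $\mathbf r_0$ represents $r_h\ne0$, Theorem 4.5 gives

$$
\frac{|\mathbf r_k|}{|\mathbf r_0|}\le Ce^{-ck}\,\frac{\|r_h\|_+}{\|r_h\|_0}.
$$

Thus (i) follows from (4.1). Part (iii) follows directly from the theorem.

In (ii), the load is $y_h\mapsto\langle b,\bar y_h\rangle$, where [1, Sect. 3.1]

$$b=(\alpha V\gamma^0_D\mathbf E^{\rm inc}+\gamma^0_N\mathbf E^{\rm inc},\ K_+\gamma^0_D\mathbf E^{\rm inc})\in\mathbf H_+^2 .$$

We may assume $b\neq0$. Then $r_h=-\Pi_hVQ_hb$ is bounded in $\mathbf H_+^2$ and converges to $-Vb\ne0$ in $\mathbf H^2$. Hence $\|r_h\|_0\ge c\|r_h\|_*$ is bounded away from zero. ∎

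**Remark 4.1.** The Gram matrix in (iii) has at most five nonzero entries per row. In contrast to the energy inner product, it requires no boundary integral operator.

## 5. Stagnation of GMRES

For $g(z)=\sum_{j=1}^nc_jz^j$, write $|g|_1=\sum_j|c_j|$. We show that no polynomial of this form and of low degree can cancel the coupling between $d\lambda$ and $\tilde d\tau$ in (3.3). In this section, constants are also independent of $n\ge1$ and $g$.

### 5.1. Amplification near an edge

Fix an edge of $\Omega_{\rm s}$ with interior angle $\vartheta\ne\pi$, and a closed segment $\mathfrak e$ of positive length in its interior. Around $x_0\in\mathfrak e$, use cylindrical coordinates $(\varrho,\theta,x_3)$ centered at $x_0$, in which $\Omega_{\rm s}$ is locally $|\theta|<\vartheta/2$. For $\xi>0$, put

$$
k_1=\xi\coth(\xi\vartheta/2),\qquad k_2=\xi\coth(\xi(\pi-\vartheta/2)),\qquad t(\xi)=\frac{k_1}{k_1+k_2}.
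$$

The analytic function $t$ has limits $1-\vartheta/2\pi$ at zero and $1/2$ at infinity. Hence $I:=t([1,2])\subset(0,1)$ is a compact interval of positive length.

**Lemma 5.1.** There are $\delta_0,\ell_0>0$ with the following property. For $x_0\in\mathfrak e$, $t_0\in I$, $\delta\le\delta_0$ and $\ell\ge\ell_0$, there is $\lambda\in\mathbf H_+$, smooth on each face and supported in $\{\varrho\le\delta,\ |x_3|\le\delta\}$, such that $f=d\lambda$ satisfies

$$
\|f\|_*^2\simeq\delta\ell,\qquad\|(T-t_0)f\|_*\le C\ell^{-1}\|f\|_*,\qquad\|\lambda\|_{L^\infty}\le C\ell,\qquad\|f\|_0+\|\nabla\lambda\|_0\le Ce^{2\ell}.
$$

The gradient is taken face by face.

*Proof.* Choose $\xi\in[1,2]$ with $t(\xi)=t_0$. Let $\Phi$ be the odd $2\pi$-periodic function with

$$
\Phi(\theta)=\frac{\sinh\xi\theta}{\sinh(\xi\vartheta/2)}\ \text{ on }[0,\vartheta/2],\qquad
\Phi(\theta)=\frac{\sinh\xi(\pi-\theta)}{\sinh\xi(\pi-\vartheta/2)}\ \text{ on }[\vartheta/2,\pi].
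$$

Then $\varrho^{i\xi}\Phi(\theta)$ is harmonic off the two faces. Fix a nonzero $\chi\in C_c^\infty(-1,1)$ and set

$$
w=\chi(x_3/\delta)\,\chi\big(2+\ell^{-1}\log(\varrho/\delta)\big)\,\varrho^{i\xi}\Phi(\theta).
$$

On its support, $e^{-3\ell}\delta\le\varrho\le e^{-\ell}\delta$. Let $f$ be the interior normal derivative of $w$ minus the exterior one, and let $F=-\Delta w$ off $\Gamma$. The cutoffs do not depend on $\theta$, so the interior normal derivative is exactly $t_0f$. Moreover, $|\varrho F|\le C(\ell^{-1}\varrho^{-1}+\varrho\delta^{-2})$. Integration gives

$$
\|\nabla w\|^2_{L^2(\mathbb R^3)}\simeq\delta\ell,\qquad\|\varrho F\|^2_{L^2(\mathbb R^3)}\le C\delta/\ell .
$$

Both $F$ and $\mathbf 1_{\Omega_{\rm s}}F$ are odd in $\theta$. By the Poincaré inequality on circles, their integrals against any $v\in H^1_{\rm loc}(\mathbb R^3)$ are at most $C(\delta/\ell)^{1/2}\|\nabla v\|_{L^2}$ in modulus. Green's formula gives

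$$
\int_{\mathbb R^3}\nabla w\cdot\nabla\bar v=\int_\Gamma f\bar v+\int_{\mathbb R^3}F\bar v,\qquad
\int_{\Omega_{\rm s}}\nabla w\cdot\nabla\bar v=t_0\int_\Gamma f\bar v+\int_{\Omega_{\rm s}}F\bar v .
$$

The first identity implies $\|\nabla(w-\Psi f)\|_{L^2}\le C(\delta/\ell)^{1/2}$. Hence $\|f\|_*^2\simeq\delta\ell$ for large $\ell$. The second identity, with $v=\Psi f'$ and (P2), then gives $\|(T-t_0)f\|_*\le C(\delta/\ell)^{1/2}$.

Finally, unfold the two faces into a plane with coordinates $(x',x_3)$, where $x'=\pm\varrho$. The function $f$ is smooth and odd in $x'$, and $|f|\le C/\varrho$. Thus $\|f\|_0^2\le Ce^{3\ell}$. The field $\lambda=\big(\int_{-\infty}^{x'}f(y,x_3)\,dy\big)\mathbf e_{x'}$ has the required properties. ∎

**Lemma 5.2.** Let $\nu$ lie in the range of $\varepsilon_r$, and let $g(z)=\sum_{j=1}^nc_jz^j$ with $|g|_1=1$. The polynomial $P(t):=[g(M(t,\nu))]_{12}$ satisfies $|P|\ge C^{-n}$ on a subinterval of $I$ of length $|I|/(8n)$.

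*Proof.* The trace of $M$ is quadratic in $t$, with leading coefficient $-\sigma$, where $\sigma=\alpha^{-1}+\mu_0^{-1}$. Its determinant is $\kappa^{-2}t(1-t)(\nu t+1-t)$, which has degree at most three. By the Cayley–Hamilton theorem, $P=M_{12}\,q$ with $\deg q\le2n-2$. When $M(t,\nu)$ has distinct eigenvalues $z_1,z_2$,

$$
q(t)=\frac{g(z_1)-g(z_2)}{z_1-z_2}.
$$

Fix a large $R_0\ge2$, independent of $g$ and $\nu$. Let $z_1$ maximize $|g|$ on $|z|=R_0$. Cauchy's estimates give $|g(z_1)|\ge1$. On the circle $|t|=2(R_0/\sigma)^{1/2}$,

$$
\det(z_1-M(t,\nu))=z_1^2+\sigma z_1t^2+O(R_0^{3/2}),\qquad|z_1^2+\sigma z_1t^2|\ge3R_0^2 .
$$

By Rouché's theorem, $z_1$ is an eigenvalue of $M(t_*,\nu)$ for some $t_*$ inside this circle. The other eigenvalue is $z_2=\det M(t_*,\nu)/z_1=O(R_0^{1/2})$, so $|z_2|\le R_0/2$. Schwarz's lemma gives $|g(z_2)|\le|g(z_1)|/2$. Hence $|q(t_*)|\ge1/(3R_0)$.

The Bernstein–Walsh and Remez inequalities [28] give $|q(t_*)|\le C^n\sup_{I'}|q|$ for every measurable $I'\subset I$ with $|I'|\ge|I|/2$. After increasing $C$, it follows that $|q|\ge C^{-n}$ on at least half of $I$. Unless $|q|$ is constant on $I$, the zeros of the real polynomial $|q|^2-C^{-2n}$ divide $I$ into at most $4n$ intervals. In either case, $|q|\ge C^{-n}$ on an interval of length $|I|/(8n)$. Since $M_{12}$ has no zero on $I$, the result follows. ∎

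**Proposition 5.3.** There is $c_1>0$ such that, for $1\le n\le c_1\log(1/h)$ and every $g(z)=\sum_{j=1}^nc_jz^j$, the spectral and Frobenius norms satisfy

$$
\|g(\mathbb L)\|_2\ge C^{-n}h^{-1}|g|_1,\qquad\|g(\mathbb L)\|_F\ge C^{-n}h^{-3/2}|g|_1 .
$$

*Proof.* Assume $|g|_1=1$. Fix $x_0\in\mathfrak e$, $\nu=\varepsilon_r(x_0)$ and $\delta\in[h,\delta_0]$. Let $t_0$ be the midpoint of the interval in Lemma 5.2, and apply Lemma 5.1 with $\ell=C_0n$. If $C_0$ is large, Chebyshev's inequality shows that this interval carries at least half of the spectral measure of $f$ for the self-adjoint operator $T$. Therefore $v:=P(T)f$ satisfies

$$
C^{-n}\delta^{1/2}\le\|v\|_*\le C^n\delta^{1/2},\qquad\|\Psi v\|_0\le C^n\|f\|_{-1}\le C^n\|\lambda\|_0\le C^n\delta .
\tag{5.1}
$$

Let $r=(0,\lambda)$, and let $r_h$ be its Raviart–Thomas interpolant. Lemma 5.1 and the usual interpolation estimates give

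$$
\|r_h\|_0\le C^n\delta,\qquad\|r\|\le C^n\delta^{1/2},\qquad\|r\|_++\|r_h\|_+\le C^n,\qquad\|r-r_h\|\le C^nh^{1/2}.
$$

Induction in (4.3) yields

$$
\|L^jr-L_h^jr_h\|\le C^nh^{1/2},\qquad j\le n .
\tag{5.2}
$$

Next we freeze the coefficient. Put $f_j=M(T,\nu)^j(0,f)^\top$ and $e_j=J_eL^jr-f_j$. Then $e_0=0$, and (3.3) gives

$$
\|e_{j+1}\|_0\le C\big(\|e_j\|_0+\|(\varepsilon_r-\nu)f_j\|_0+\|L^jr\|\big).
$$

Commute $\varepsilon_r-\nu$ through the factors of $M(T,\nu)^j$, using Lemma 3.1(ii). Since $|\varepsilon_r-\nu|\le C\delta$ on the support of $f$, the middle term is at most $C^{j+1}(\delta\|f\|_0+\|f\|_*)$. Hence $\|e_j\|_0\le C^n\delta^{1/2}$ for $j\le n$.

The first component of $\sum_jc_jf_j$ is $v$. The last bound, (5.2) and (3.1) therefore give

$$
v=v_1+v_2,\qquad\|v_1\|_0\le C\|g(L_h)r_h\|_0+C^n\delta^{1/2},\qquad\|v_2\|_*\le C^nh^{1/2}.
\tag{5.3}
$$

Insert (5.1) and (5.3) into $\|v\|_*^2\le\|v_1\|_0\|\Psi v\|_0+\|v_2\|_*\|v\|_*$. For some $C_1\ge1$, we obtain

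$$
C_1^{-n}\le\|g(L_h)r_h\|_0+\delta^{1/2}+(h/\delta)^{1/2}.
\tag{5.4}
$$

Choose $\delta=16C_1^{2n}h$. If $c_1$ and $h$ are small, then $\delta\le\delta_0$, and each of the last two terms is at most $C_1^{-n}/4$. Thus $r_h\ne0$ and

$$\|g(L_h)r_h\|_0\ge C^{-n}h^{-1}\|r_h\|_0 .$$

This proves the first estimate.

Repeat the construction at points of $\mathfrak e$ spaced $4\delta$ apart. There are at least $C^{-n}h^{-1}$ such points. The resulting coefficient vectors have disjoint supports and are therefore orthogonal. Summing their squared amplification factors proves the second estimate. ∎

### 5.2. Lower bounds

**Theorem 5.4.** Under Assumption 1 and for sufficiently small $h$,

$$
\|\mathbb{PB}_{\rm R}\|_2\simeq h^{-1},\qquad\|(\mathbb{PB}_{\rm R})^{-1}\|_2\simeq h^{-1}.
$$

*Proof.* The upper bounds follow from (4.1), Lemma 4.2 and Proposition 4.4 at $z=0$. The first lower bound is Proposition 5.3 with $g(z)=z$.

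For the inverse, take $r$, $r_h$ and $v=M_{12}(T)f$ from the preceding proof with $g(z)=z$. Put $u=(u_1,u_2)=L^{-1}r$ and $u_h=L_h^{-1}r_h$. Then $\|u\|\le C\delta^{1/2}$, and Proposition 4.4 gives $\|u-u_h\|\le Ch^{1/2}$. By (3.3), $M(T,\varepsilon_r)J_eu$ differs from $(0,f)^\top$ by $O(\delta^{1/2})$ in $L^2$. Multiplication by the row $(M_{22},-M_{12})$ eliminates $du_2$ and gives

$$
\|v+(M_{22}M_{11}-M_{12}M_{21})\tilde du_1\|_0\le C\delta^{1/2}.
$$

Hence (5.3) and (5.4) hold with $u_h$ in place of $g(L_h)r_h$. Taking $\delta$ to be a large fixed multiple of $h$ gives $\|u_h\|_0\ge c$ and $\|r_h\|_0\le Ch$. ∎

**Remark 5.1.** By (4.1) and the stability of $\mathcal B_{\rm R}$, the unpreconditioned matrix has singular value condition number $O(h^{-2})$. The preconditioner therefore does not improve the order of this quantity.

**Theorem 5.5.** Let Assumption 1 hold, and let the initial residual $\mathbf r_0$ of the preconditioned system be uniformly distributed on the unit sphere of $\mathbb C^N$. There is $c_2>0$ such that, for sufficiently small $h$ and with probability at least $1-h^{1/5}$, Euclidean GMRES satisfies

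$$
|\mathbf r_k|\ge(1-h^{1/4})\,|\mathbf r_0|\qquad\text{for all }k\le c_2\log(1/h).
$$

In particular, for every fixed relative tolerance in $(0,1)$, the worst-case iteration count is $\simeq\log(1/h)$.

*Proof.* Let $n=\lfloor c_2\log(1/h)\rfloor$ with $c_2\le c_1$. The operators $L_h$ are uniformly bounded in $\|\cdot\|_+$, and so are their eigenvalues. Thus

$$\|g(\mathbb L)\|_2\le C^nh^{-1}|g|_1,\qquad|\operatorname{tr}g(\mathbb L)|\le C^nN|g|_1 .$$

Let $G_1,\dots,G_n$ be a Frobenius-orthonormal basis of $\operatorname{span}\{\mathbb L,\dots,\mathbb L^n\}$. By Proposition 5.3, each $G_i$ is of the form $g(\mathbb L)$ with $|g|_1\le C^nh^{3/2}$. For small $c_2$, it follows that

$$
\|G_i\|_2\le h^{1/4},\qquad|\operatorname{tr}G_i|\le h^{1/4}N^{1/2}.
$$

By homogeneity, we may replace $\mathbf r_0$ by a standard complex Gaussian vector $x$. For any matrix $H$, the variable $x^*Hx$ has mean $\operatorname{tr}H$ and variance $\|H\|_F^2$. The Gram matrix $\mathbb G=(x^*G_i^*G_jx)_{ij}$ therefore satisfies $\mathbb E\|\mathbb G-\mathrm{Id}\|_F^2\le n^2h^{1/2}$. Likewise, $\mathbb E\sum_i|x^*G_ix|^2\le2nh^{1/2}N$. By the Markov and Chebyshev inequalities, the conditions

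$$
\mathbb G\ge\tfrac12\mathrm{Id},\qquad\sum_i|x^*G_ix|^2\le\tfrac14h^{1/4}N,\qquad\tfrac12N\le|x|^2\le2N
\tag{5.5}
$$

fail with probability at most $4n^2h^{1/2}+8nh^{1/4}+4/N\le h^{1/5}$.

Under (5.5), the orthogonal projection of $x$ onto $\operatorname{span}\{G_ix\}$ has squared norm at most $2\sum_i|x^*G_ix|^2\le h^{1/4}|x|^2$. The $n$-th GMRES residual is $x$ minus this projection. This proves the estimate. The final assertion follows together with Corollary 4.6(i). ∎

**Theorem 5.6.** In the setting of Theorem 5.5, fix a restart length $m$ and $\gamma\in(0,\frac12)$. For sufficiently small $h$, depending on $m$ and $\gamma$, and with probability at least $1-h^{1/5}$, the residual of Euclidean GMRES($m$) after $\lfloor h^{-\gamma}\rfloor$ cycles has norm at least $(1-2h^{1/4})|\mathbf r_0|$.

*Proof.* Put $\epsilon=(\frac12-\gamma)/2$ and fix an integer $j_0\ge2/\epsilon$. With $R$ as in Proposition 4.4, use the submultiplicative norm $\|\sum_jc_jz^j\|_R=\sum_j|c_j|R^j$. Every polynomial satisfies $\|p(\mathbb L)\|_2\le Ch^{-1}\|p\|_R$. On the event (5.5), Proposition 5.3 gives a constant $c_3=c_3(m,\gamma)>0$ such that

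$$
|g(\mathbb L)x|\ge c_3h^{-1/2}\|g\|_R\,|x|\qquad\text{if }g(0)=0,\ \deg g\le(j_0+1)m .
\tag{5.6}
$$

Let $1+g_i$ be the residual polynomial of cycle $i$. We show by induction that $\|g_i\|_R\le8h^{1/2}/c_3$.

Suppose that this holds for $i\le l$, where $l\le h^{-\gamma}$. Then $\sum_{i\le l}\|g_i\|_R\le h^\epsilon$ for small $h$. Expand $\prod_{i\le l}(1+g_i)=p+\tilde p$, where $p$ collects the products of at most $j_0$ of the $g_i$. Then

$$
p(0)=1,\qquad\deg p\le j_0m,\qquad\|p-1\|_R\le\tfrac12,\qquad\|\tilde p\|_R\le\sum_{j>j_0}\frac{h^{j\epsilon}}{j!}\le h^2 .
$$

The current residual is $y=(p+\tilde p)(\mathbb L)x$. Residual norms do not increase, so $|g_{l+1}(\mathbb L)y|\le2|x|$. On the other hand, (5.6) applied to $g_{l+1}p$ gives

$$
|g_{l+1}(\mathbb L)y|\ge\big(\tfrac12c_3h^{-1/2}-Ch\big)\|g_{l+1}\|_R\,|x| .
$$

This completes the induction.

Finally, $j_0m\le c_2\log(1/h)$ for small $h$. On the same event, Theorem 5.5 gives $|y|\ge|p(\mathbb L)x|-Ch|x|\ge(1-2h^{1/4})|x|$. ∎

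**Remark 5.2.** Both experiments in [1] use plane waves and Lipschitz coefficients. For such data, under Assumption 1 and with zero initial guess, Corollary 4.6(ii) shows that the iteration counts remain bounded as $h\to0$. Experiments with a fixed plane wave therefore cannot reveal the asymptotic growth in Theorem 5.5.

## 6. Conclusions

Under Assumption 1, the preconditioner of [1] makes Euclidean GMRES mesh-independent for each fixed smooth incident field. For a typical initial residual, full GMRES needs of order $\log(1/h)$ steps, and restarted GMRES needs algebraically many. A single edge of the scatterer suffices for these lower bounds. Replacing the Euclidean inner product by the sparse inner product of $\mathbf H_+^2$ removes the loss for all data.

We have not treated coefficients with jumps inside the scatterer, graded meshes, or right preconditioning. It also remains open whether restarted Euclidean GMRES is mesh-independent for plane waves.
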